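\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\Av}{\mathrm{Av}_N}
\newcommand{\ep}{\epsilon}

\title{Bayes Cross Validation and Generalization Error\\ in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For analytic models of fixed dimension, Watanabe determined the relation between
the Bayes cross-validation error and the generalization error by algebraic geometry.
We study this relation for an arbitrary parameter space and an arbitrary prior,
under a moment condition on the likelihood. No constant depends on the dimension.
First, we give an exact formula for the mean squared error of leave-one-out
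cross-validation. Second, we prove that cross-validation is consistent if and only if
one more sample changes the generalization error by a vanishing amount.
Third, if the true parameter is drawn from the prior, then cross-validation is always
consistent. For bounded log likelihood ratios, its error is $O(n^{-1/2})$ for most
sample sizes and $O(n^{-1/4})$ for all sample sizes, and the latter rate is optimal.
Fourth, if the posterior contracts and the effective dimension is large, then, for most
sample sizes, the sum of the cross-validation and generalization errors is twice the
average learning curve, up to a remainder whose order in the effective dimension is
optimal. Hence, when the generalization error fluctuates at leading order,
cross-validation moves by the same amount in the opposite direction.
We show that this happens in variable selection, and give a corrected criterion.
\end{abstract}

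\section{Introduction}

A learning problem is said to be of fixed dimension if the model has finitely many
parameters and stays the same as the sample size $n$ grows. Many Bayes procedures
are not of this kind. In hierarchical models, variable selection, nonparametric
regression, and large neural networks, the number of parameters is comparable to $n$
or larger, and the posterior distribution may have exponentially many modes.
Leave-one-out cross-validation is a standard way to evaluate such models
\cite{Gelfand,VGG}, and both its computation \cite{VB} and its uncertainty
\cite{Sivula} have been studied in detail.

Its general justification, however, is confined to fixed dimension. Stone \cite{Stone}
related cross-validation to AIC in regular models. Watanabe \cite{W2010} treated
singular analytic models. He proved that Bayes cross-validation is equivalent to
WAIC, and that the generalization error $B_g(n)$ and the cross-validation error
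$C_v(n)$ satisfy
\begin{equation}\label{eq:W}
B_g(n)+C_v(n)=\frac{2\lambda}{n}+o_p\Bigl(\frac1n\Bigr),
\end{equation}
where $\lambda$ is the real log canonical threshold. The proof uses resolution of
singularities \cite{W2009} and is not uniform in the model. Finite sample versions of
this theory \cite{WY} bound the risk, but do not describe cross-validation.
In high dimension, consistency of cross-validation is known for ridge regression and
other convex point estimators \cite{Rad,Patil}. For general algorithms it follows from
stability of the predictions \cite{RW,BE,Bayle}, which is a hypothesis that has to be
verified for each model.

In the present paper, we ask what Bayes cross-validation estimates when nothing is
assumed about dimension, smoothness, or convexity. We prove five theorems.

Theorem \ref{T1} is an identity for the mean squared error of cross-validation.
Theorem \ref{T2} shows that, for any true distribution, cross-validation is consistent
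if and only if the generalization error, which is a single number, is stable under the
addition of one sample. In particular, it is consistent whenever the generalization
error has the same deterministic limit at consecutive sample sizes.
This is false for general learning algorithms.

Theorem \ref{T3} shows that the condition always holds if the true parameter is drawn
from the prior, even at a phase transition. For most $n$, it also holds if the true
parameter is drawn from a distribution whose Kullback--Leibler distance to the prior is $o(n)$.

Theorem \ref{T4} shows that eq.~(\ref{eq:W}) is an instance of a law which needs no
algebraic geometry. If the posterior contracts at the rate $D/n$, then, for most $n$,
\begin{equation}\label{eq:intro}
B_g(n)+C_v(n)=2\,\EE[B_g(n)]+O_p(D^{3/4}/n),
\end{equation}
apart from a third order term in the log likelihood ratio. The exponent $3/4$ is optimal.
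This law yields a criterion which follows the realized generalization error even when
cross-validation does not. Theorem \ref{T5} shows that such a correction is needed:
in a simple model with bounded losses, cross-validation prefers an overfitted predictor
to the true distribution with nonvanishing probability.

The paper is organized as follows. Section 2 gives the framework and the assumptions,
and Section 3 defines cross-validation. Section 4 contains the theorems and their proofs.
In Section 5, we prove that the rates are optimal, and discuss the scope of the results
and the sources of the methods. Section 6 concludes the paper.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Variable & Name & eq. number\\ \hline
$p_n^*(x)$ & predictive density & (\ref{eq:pred})\\
$B_g(n)$, $g(n)$ & generalization error, learning curve & (\ref{eq:Bg})\\
$F_n$ & normalized free energy & (\ref{eq:F})\\
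$C_v(n)$ & cross-validation error & (\ref{eq:Cv})\\
$M(n)$ & mean squared error of cross-validation & (\ref{eq:M})\\
$\delta_n$ & interaction of two samples & (\ref{eq:delta})\\ \hline
\end{tabular}
\end{center}
\caption{Main variables}
\end{table}

\section{Bayes Learning Theory}

\subsection{Framework of Bayes Learning}

Let $X,X_1,X_2,\dots$ be independent random variables with density $q(x)$ with respect
to a measure $dx$, and write $X^n=(X_1,\dots,X_n)$. A model is a jointly measurable
family of densities $p(x|w)$, $w\in W$, and a prior is a probability measure $\varphi$
on $W$. Here $W$ is any measurable space. All densities are assumed to be positive.
The posterior distribution and the predictive density are
\begin{equation}\label{eq:pred}
\pi_n(dw)\propto\prod_{i=1}^np(X_i|w)\,\varphi(dw),\qquad
p_n^*(x)=\int p(x|w)\,\pi_n(dw).
\end{equation}
The mean and variance over $\pi_n$ are denoted by $\EE_w$ and $\VV_w$, those over $X$ by
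$\EE_X$ and $\VV_X$, and the mean over all samples by $\EE$.

\subsection{Notation}

Let $p_0(x)$ be a reference density, for example $q(x)$ or the optimal density in the
model. We put
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\qquad K(w)=\EE_X[f(X,w)],\qquad
K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
\]
The test loss, the generalization error, and the learning curve are
\begin{equation}\label{eq:Bg}
\ell_n=\log\frac{p_0(X)}{p_n^*(X)},\qquad B_g(n)=\EE_X[\ell_n],\qquad g(n)=\EE[B_g(n)].
\end{equation}
The normalized free energy is
\begin{equation}\label{eq:F}
F_n=-\log\int e^{-nK_n(w)}\varphi(dw).
\end{equation}
It satisfies $F_{n+1}-F_n=\log\{p_0(X_{n+1})/p_n^*(X_{n+1})\}$, hence
$g(n)=\EE[F_{n+1}]-\EE[F_n]$.

The Kullback--Leibler distance is denoted by $\mathrm{KL}$. The average over sample sizes is
\[
\Av[\,\cdot\,]=\frac1N\sum_{n=N+1}^{2N}(\,\cdot\,),
\]
in which the model, the prior, and the true distribution are held fixed.

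\subsection{Assumptions}

We use one of the following conditions.
\vskip3mm\noindent
{\bf Assumptions.}\\
(A) There are $0<a\le1$ and $b\ge1$ such that, for all $w$,
\[
\EE_X\Bigl[\Bigl(\frac{q(X)}{p(X|w)}\Bigr)^{a}\Bigr]\le b,\qquad
\EE_X\Bigl[\Bigl(\frac{p(X|w)}{q(X)}\Bigr)^{1+a}\Bigr]\le b.
\]
(B) There is $b\ge1$ such that $1/b\le p(x|w)/q(x)\le b$ for all $x$ and $w$.
\vskip3mm\noindent
Condition (B) implies (A) with $a=1$. The letters $C,c$ denote positive constants which
depend only on $a$ and $b$, and $s\asymp t$ means $cs\le t\le Cs$. We put $\psi(t)=t$
under (B), and $\psi(t)=t\log(e+1/t)$ under (A). Both functions are increasing and concave.
\vskip3mm\noindent
{\bf Remark.} Condition (B) holds in classification if the true and the model logits are
bounded. Condition (A) holds in regression with Gaussian noise if the regression functions
are bounded. It also holds in linear regression with standard Gaussian inputs and
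coefficients of bounded norm. The numbers of inputs and parameters are unrestricted,
and $q$ need not belong to the model.

\begin{Lemma}\label{L1}
(1) Assume (A). Let $p$ be a mixture of the densities $p(\cdot|w)$, with a mixing measure
independent of $X$, and let $\ell=\log\{q(X)/p(X)\}$. Then $\EE[e^{a\ell}]\le b$ and
$\EE[e^{-(1+a)\ell}]\le b$.\\
(2) Let $\EE[e^{-U}]=1$ and $I=\EE[U]$. If $\PP(U>t)\le Ce^{-ct}$ for $t>0$, then
$\EE[U^2]\le CI\log(e+1/I)$. If $|U|\le C$, then $\EE[U^2]\asymp I$.
\end{Lemma}
\noindent(Proof) Part (1) is Jensen's inequality. For (2), note that
$I=\EE[e^{-U}-1+U]$. This settles the bounded case. In general,
$u^2\le(2+u_+)(e^{-u}-1+u)$, so that
$\EE[U^2]\le(2+T)I+Ce^{-cT/2}$ for all $T>0$. Take $T=(2/c)\log(e+1/I)$. (Q.E.D.)

\section{Bayes Cross-validation}

Let $p^{(i)}$ be the predictive density made from $X^n$ without $X_i$.
The cross-validation error is
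\begin{equation}\label{eq:Cv}
C_v(n)=\frac1n\sum_{i=1}^n\log\frac{p_0(X_i)}{p^{(i)}(X_i)}
=\frac1n\sum_{i=1}^n\log\EE_w[e^{f(X_i,w)}].
\end{equation}
As in \cite{W2010}, $C_v(n)$ and $B_g(n)$ differ from the corresponding losses by terms
which involve only $p_0$ and cancel when two models are compared.
Since $\EE[C_v(n)]=g(n-1)$, we measure the accuracy of cross-validation by
\begin{equation}\label{eq:M}
M(n)=\EE[(C_v(n)-B_g(n-1))^2]\qquad(n\ge2).
\end{equation}
{\bf Definition.} For given $X^{n-2}$, the {\it interaction} of two samples is
\begin{equation}\label{eq:delta}
\delta(x,x')=\log\frac{\int p(x|w)p(x'|w)\,\pi_{n-2}(dw)}{p_{n-2}^*(x)\,p_{n-2}^*(x')},
\qquad \delta_n=\delta(X,X_{n-1}).
\end{equation}
It is symmetric in $(x,x')$, and $\delta_n=\ell_{n-2}-\ell_{n-1}$. Hence the change of
the generalization error is
\begin{equation}\label{eq:Delta}
\Delta_n\equiv B_g(n-1)-B_g(n-2)=-\EE_X[\delta_n].
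\end{equation}

\section{Main Results}

\subsection{Mean Squared Error of Cross-validation}

\begin{Theorem}\label{T1}
For any model and prior such that $\ell_0,\dots,\ell_{n-1}$ are square integrable,
\begin{equation}\label{eq:T1}
M(n)=\frac1n\,\EE\bigl[\VV_X[\ell_{n-1}]\bigr]+\frac{n-1}{n}\,\EE\bigl[\VV_X[\delta_n]\bigr].
\end{equation}
\end{Theorem}
\noindent(Proof) Let $P_i$ be integration over $X_i$ and $Q_i=1-P_i$. These are commuting
orthogonal projections in $L^2$, whose norm is denoted by $\|\cdot\|$. Write $F=F_n$, and
let $F^{(i)}$ and $F^{(12)}$ be the free energies without $X_i$ and without $X_1,X_2$.
Then $C_v(n)=\frac1n\sum_i(F-F^{(i)})$, and the generalization error of $p^{(i)}$ is
$G_i=P_iF-F^{(i)}$. In particular $G_n=B_g(n-1)$. With $\bar G=\frac1n\sum_iG_i$,
\[
C_v(n)-\bar G=\frac1n\sum_{i=1}^nQ_iF .
\]
This is a symmetric function of the sample, hence orthogonal to $G_n-\bar G$.
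By exchangeability,
\[
M(n)=\frac1n\|Q_1F\|^2+\frac{n-1}{n}\|Q_1Q_2F\|^2+\frac{n-1}{2n}\|G_1-G_2\|^2 .
\]
We have $\|Q_1F\|^2=\EE[\VV_X[\ell_{n-1}]]$. Put $\delta=F^{(1)}+F^{(2)}-F-F^{(12)}$,
which is the interaction of $X_1$ and $X_2$ given the other samples. Then
$Q_1Q_2F=-Q_1Q_2\delta$ and $G_1-G_2=P_2\delta-P_1\delta$. Given $X_3,\dots,X_n$, the
variables $P_2\delta$ and $P_1\delta$ are independent and identically distributed, so that
$\|G_1-G_2\|^2=2\|Q_1P_2\delta\|^2$. Finally,
\[
\|Q_1Q_2\delta\|^2+\|Q_1P_2\delta\|^2=\|Q_1\delta\|^2=\EE[\VV_X[\delta_n]].
\]
(Q.E.D.)

\subsection{Necessary and Sufficient Condition for Consistency}

In this subsection and the next, we take $p_0=q$. By eq.~(\ref{eq:Delta}), $\Delta_n$
records only the mean of the interaction. The next theorem shows that it controls the
whole interaction.

\begin{Theorem}\label{T2}
Consider a sequence of models, priors, and true distributions which satisfy (A) with
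common constants.\\
(1) $C_v(n)-B_g(n-1)\to0$ in probability if and only if $\Delta_n\to0$ in probability.\\
(2) If $\Av[\EE|B_g(n-1)-g(n-1)|]\to0$, then $\Av[M(n)]\to0$.\\
(3) Under (B), for all $n\ge2$ and $N\ge1$,
\begin{gather*}
c\,\EE[\Delta_n^2]\le M(n)\le C\Bigl(\frac1n+\EE|\Delta_n|\Bigr),\\
\Av[M(n)]\le C\Bigl(\frac1N+\Av[\EE|B_g(n-1)-g(n-1)|]\Bigr).
\end{gather*}
\end{Theorem}
\noindent(Proof) Put $r(x)=p_{n-2}^*(x)/q(x)$. By eq.~(\ref{eq:delta}),
\begin{equation}\label{eq:ds}
\int p_{n-2}^*(x')e^{\delta(x,x')}dx'=1,\qquad \int p_{n-2}^*(x)e^{\delta(x,x')}dx=1 .
\end{equation}
The first equation and eq.~(\ref{eq:Delta}) give
\begin{equation}\label{eq:J}
J_n\equiv\EE[r(X_{n-1})(e^{\delta_n}-1-\delta_n)]=\EE[r(X_{n-1})\Delta_n].
\end{equation}
Since $r(X_{n-1})$ has mean one given $X^{n-2}$, we also have
\begin{equation}\label{eq:J2}
J_n=g(n-1)-g(n-2)+\EE[r(X_{n-1})\{B_g(n-1)-g(n-1)\}].
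\end{equation}

We first prove (3). Under (B), $r\asymp1$ and $\delta_n$ is bounded, so that
$J_n\asymp\EE[\delta_n^2]$. The two upper bounds follow from Theorem \ref{T1} and
eqs.~(\ref{eq:J}) and (\ref{eq:J2}), because the differences of $g$ telescope and
$0\le g\le C$. By the second equation in (\ref{eq:ds}),
\[
\EE[r(X)(e^{\delta_n}-1)\delta_n]=\EE[r(X)(e^{\delta_n}-1)(\delta_n-\EE_X[\delta_n])].
\]
The left-hand side is at least $c\,\EE[\delta_n^2]$. The Cauchy--Schwarz inequality on the
right-hand side then yields
\begin{equation}\label{eq:low}
\EE[\delta_n^2]\le C\,\EE[\VV_X[\delta_n]].
\end{equation}
Since $\EE[\Delta_n^2]\le\EE[\delta_n^2]$, the lower bound follows.

Now assume only (A). By Lemma \ref{L1} (1), the variables $\log r(X)$,
$\log r(X_{n-1})$, $\ell_{n-1}$, $\delta_n$, $\Delta_n$, $B_g(n-1)$, and $C_v(n)$ have
uniformly bounded moments of each order. For them, convergence to zero in probability is
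equivalent to convergence in every $L^p$.

If $\Delta_n\to0$, then $J_n\to0$ by H\"older's inequality, because $\EE[r^{1+a}]\le b$.
The integrand which defines $J_n$ is nonnegative and $\log r(X_{n-1})$ is tight. Hence
$\delta_n\to0$, and $M(n)\to0$ by Theorem \ref{T1}. The same argument, with $n$ drawn
uniformly from $\{N+1,\dots,2N\}$ and with eq.~(\ref{eq:J2}), proves (2).

Conversely, let $M(n)\to0$. By Theorem \ref{T1}, $\delta_n+\Delta_n\to0$. For fixed $T$,
the variable
\[
1\{|\Delta_n|\le T\}\,\bigl(e^{-\ell_{n-1}}-e^{-\Delta_n}e^{-\ell_{n-2}}\bigr)
\]
therefore tends to zero in probability. It is bounded in $L^{1+a}$, so it tends to zero in
$L^1$. Its average over $X$ is $1\{|\Delta_n|\le T\}(1-e^{-\Delta_n})$. Since $\Delta_n$
is tight, $\Delta_n\to0$. (Q.E.D.)
\vskip3mm\noindent
{\bf Remark.} Stability of the generalization error is the error stability of Kearns and
Ron \cite{KR}. For general algorithms it does not imply consistency. If the labels are
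fair coins and we predict the parity of the training labels, then the error rate is
always $1/2$, whereas its leave-one-out estimate is $0$ or $1$.
Equation (\ref{eq:ds}) excludes such behavior in Bayes learning.

\subsection{Cross-validation and Learning Curve}

We next let the true density $q$ be random, and include it in the expectation $\EE$.
Conditions (A) and (B) are then required for almost every $q$, with common constants.
The prior is said to be {\it correct} if $q=p(\cdot|w_0)$ and $w_0$ is drawn from $\varphi$.

\begin{Theorem}\label{T3}
Assume (A) or (B).\\
(1) If the prior is correct, then for all $n\ge2$ and $N\ge1$,
\[
M(n)\le C\,\psi\bigl(n^{-a/(1+a)}\bigr),\qquad
\Av[M(n)]\le C\,\psi\Bigl(\frac{g(N-1)}{N}\Bigr).
\]
(2) If the prior is correct and (B) holds, then $M(n)\le C/\sqrt n$, and
\begin{equation}\label{eq:T3}
M(n)\asymp\frac{g(n-1)}{n}+g(n-2)-g(n-1).
\end{equation}
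(3) Let $q$ have an arbitrary distribution. Let $R$ be the Kullback--Leibler distance
from the actual distribution of $X^{2N}$ to the marginal likelihood
$\int\prod_{i\le2N}p(x_i|w)\varphi(dw)$. Then
\[
\Av[M(n)]\le C\,\psi\Bigl(\frac{1+R}{N}\Bigr).
\]
If $q=p(\cdot|w_0)$ and $w_0$ is drawn from $\varphi'$, then
$R\le\mathrm{KL}(\varphi'\|\varphi)$.
\end{Theorem}
\noindent(Proof) Theorem \ref{T1} and eq.~(\ref{eq:low}) hold for each $q$, hence also
after averaging over $q$. If the prior is correct, then the conditional density of $X$
given $X^{n-1}$ is $p_{n-1}^*$. Therefore $\EE[e^{-\delta_n}]=1$ and
$\EE[\delta_n]=g(n-2)-g(n-1)\ge0$. Also $\EE_X[e^{-\ell_{n-1}}]=1$. By Lemma \ref{L1},
\begin{equation}\label{eq:up}
M(n)\le\frac Cn\,\psi(g(n-1))+C\,\psi\bigl(g(n-2)-g(n-1)\bigr).
\end{equation}
Concavity of $\psi$ and telescoping give the second bound in (1).

For the first bound, we show that one sample cannot improve the learning curve much.
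Given $X^{m-1}$, draw an artificial sample from the prior predictive density $p_0^*$, and
form the predictive density as if it were $X_m$. The Bayes predictive density minimizes
the average generalization error among all randomized rules, so the error of this rule
is at least $g(m-1)$. With $r_i=p_0^*(X_i)/q(X_i)$, the symmetry of $B_g(m)$ gives
\[
g(m-1)\le\EE[B_g(m)\,r_m]=g(m)+\EE\Bigl[B_g(m)\,\frac1m\sum_{i=1}^m(r_i-1)\Bigr].
\]
Given $q$, the variables $r_i-1$ are independent and centered. For such variables
$\xi_i$ and $1\le p\le2$, we have $\EE|\sum\xi_i|^p\le2\sum\EE|\xi_i|^p$ \cite{vBE}.
Taking $p=1+a$ and using H\"older's inequality and Lemma \ref{L1} (1), we obtain
\[
g(m-1)-g(m)\le C\,m^{-a/(1+a)} .
\]
With eq.~(\ref{eq:up}), this proves (1) and the upper bounds in (2).

Under (B), eq.~(\ref{eq:low}) and Lemma \ref{L1} (2) give
$\EE[\VV_X[\delta_n]]\ge c\,\EE[\delta_n]$. Moreover,
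\[
B_g(n-1)=\log\EE_X[\exp(B_g(n-1)-\ell_{n-1})]\le C\,\VV_X[\ell_{n-1}].
\]
These two inequalities give the lower bound in eq.~(\ref{eq:T3}).

For (3), let $q_m^*$ be the actual conditional density of $X$ given $X^m$. Write
\[
\ell_m=\ell_m'+U_m,\qquad \ell_m'=\log\frac{q(X)}{q_m^*(X)},\qquad
U_m=\log\frac{q_m^*(X)}{p_m^*(X)} .
\]
Then $\EE[e^{-\ell_m'}]=\EE[e^{-U_m}]=1$, so both variables have exponential lower tails.
Their sum has an exponential upper tail, hence so does each of them. Under (B) both are
bounded. We have
\[
\delta_n=\delta_n'+U_{n-2}-U_{n-1},\qquad\delta_n'=\ell_{n-2}'-\ell_{n-1}',\qquad
\EE[e^{-\delta_n'}]=1 .
\]
Telescoping gives $\Av[\EE[\delta_n']]\le C/N$, and the chain rule gives
$\sum_{m<2N}\EE[U_m]=R$, where each term is nonnegative. Apply Lemma \ref{L1} (2) to the
three terms of $\delta_n$, and use Theorem \ref{T1} and the concavity of $\psi$.
The last assertion is the data processing inequality. (Q.E.D.)
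\vskip3mm\noindent
{\bf Remark.} Under (B) and a correct prior, the root mean squared error is
$O(\sqrt{g(N-1)/N})$ for most $n$. This is small compared with $g(N-1)$ as soon as
$Ng(N-1)\to\infty$, so the theorem is informative for nonparametric rates as well.
If a symmetry of the model and the prior acts transitively on $W$, then (1) and (2) hold
for each fixed true parameter. An example is a single-index model with standard Gaussian
inputs and the uniform prior on a sphere.

\subsection{Generalization Error and Cross-validation Error}

We return to a fixed true distribution and an arbitrary $p_0$. Let $N\ge4$, and let
$\ep$ and $\kappa>0$ satisfy $1/N\le\ep\le\kappa^2\le1$.
\vskip3mm\noindent
{\bf Definition.} Let $W_*$ be the set of all $w$ for which $f=f(X,w)$ satisfies
\[
|K(w)|\le\ep,\qquad\EE_X[f^2e^{4|f|}]\le\ep,\qquad\EE_X[f^4e^{4|f|}]\le\kappa^2\ep .
\]
We assume $\varphi(W_*)>0$, and put
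\[
\rho=\max_{N/2\le m\le3N}\EE[\pi_m(W\setminus W_*)].
\]
We call $N\ep$ the {\it effective dimension}.
\vskip3mm\noindent
{\bf Remark.} In regression with standard Gaussian noise and $p_0=q$, the set $W_*$
contains every function whose squared $L^2$ distance from the truth is at most $c\ep$ and
whose uniform distance is at most $\kappa$. Thus smallness of $\rho$ means that the
posterior contracts at the rate $\ep$ in squared distance \cite{GV} and is consistent
in the uniform norm.
\vskip3mm
In the next three lemmas we assume $\varphi(W_*)=1$. We put $h(x,w)=f(x,w)-K(w)$, and
write $O_1(t)$ for a random variable whose absolute mean is at most $Ct$.
Note that $\ep^{3/2}\le\kappa\ep$.

\begin{Lemma}\label{L2}
Let $\pi$ be a probability measure on $W_*$ which is independent of $X$, and let $u$ be
$f(X,w)$ or $h(X,w)$. Put $\Lambda(\alpha)=\log\int e^{-\alpha u}d\pi$, and let
$\langle\cdot\rangle_\alpha$ be the average over the measure proportional to
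$e^{-\alpha u}d\pi$. With suprema over $0\le\alpha\le2$,
\[
\sup\langle|u|\rangle_\alpha=O_1(\sqrt\ep),\qquad
\sup\langle u^2\rangle_\alpha=O_1(\ep),\qquad
\sup|\Lambda'''(\alpha)|=O_1(\kappa\ep).
\]
If $|\chi(w,w')|\le C\ep$, then the average of $\chi$ over two independent draws
satisfies $\langle\chi\rangle_1-\langle\chi\rangle_0=O_1(\kappa\ep)$.
\end{Lemma}
\noindent(Proof) Increasing functions of $|u|$ are positively correlated. With Jensen's
inequality for the denominator, this gives
\[
\langle|u|^j\rangle_\alpha\le\langle|u|^je^{2|u|}\rangle_0\,\langle e^{2|u|}\rangle_0
\le\langle|u|^je^{4|u|}\rangle_0 .
\]
By the definition of $W_*$ and the Cauchy--Schwarz inequality, the mean of the right-hand
side is at most $C\sqrt\ep$, $C\ep$, and $C\kappa\ep$ for $j=1,2,3$. It remains to note that
$|\Lambda'''(\alpha)|\le8\langle|u|^3\rangle_\alpha$ and
$|\partial_\alpha\langle\chi\rangle_\alpha|\le C\ep\langle|u|\rangle_\alpha$. (Q.E.D.)

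\begin{Lemma}\label{L3}
For all $n\ge1$, $|g(n)|\le C\ep$ and $|g(n)-g(n-1)|\le C\kappa\ep$. If $n\ep\ge1$, then
\[
B_g(n)+C_v(n)=\EE_w[K(w)+K_n(w)]+O_1(\kappa\ep).
\]
\end{Lemma}
\noindent(Proof) Put $Y_n=\EE_X[\VV_w[f(X,w)]]$ and
$\hat Y_n=\frac1n\sum_i\VV_w[f(X_i,w)]$. Apply Lemma \ref{L2} to $\pi_n$ and expand
$\Lambda(1)$ at $\alpha=0$. Then
\begin{equation}\label{eq:e1}
B_g(n)=\EE_w[K(w)]-\tfrac12Y_n+O_1(\kappa\ep).
\end{equation}
Let $\Lambda_i$ be the function in Lemma \ref{L2} for $u=f(X_i,w)$ and the posterior
without $X_i$. Then $C_v(n)=-\frac1n\sum_i\Lambda_i(1)$. Expanding $\Lambda_i(0)=0$ at
$\alpha=1$, we obtain
\begin{equation}\label{eq:e2}
C_v(n)=\EE_w[K_n(w)]+\tfrac12\hat Y_n+O_1(\kappa\ep).
\end{equation}
Let $v(x,w,w')=\frac12(f(x,w)-f(x,w'))^2$, and let $\bar v(w,w')$ and $\hat v(w,w')$ be its
true and empirical means. The averages of $\bar v$ and $\hat v$ over $\pi_n\otimes\pi_n$
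are $Y_n$ and $\hat Y_n$. Since $|K|\le\ep$ and $0\le\bar v\le2\ep$, the last assertion of
Lemma \ref{L2} shows that $\EE_w[K]$ and $Y_n$ change by $O_1(\kappa\ep)$ when one sample
is added. With eq.~(\ref{eq:e1}), this proves the claims on $g$.

It remains to prove $Y_n-\hat Y_n=O_1(\kappa\ep)$. First,
\begin{equation}\label{eq:meanY}
\EE[\hat Y_n]=\EE[\Lambda_n''(1)]=\EE[Y_{n-1}]+O(\kappa\ep)=\EE[Y_n]+O(\kappa\ep).
\end{equation}
Second, $v\ge0$ and $\EE_X[v^2]\le4\kappa^2\ep$. From $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
it follows that $\EE[\exp(n(\bar v-\hat v)/\kappa)]\le e^{2n\ep}$ for each $(w,w')$.
The variational inequality for relative entropy gives
\[
\frac n\kappa\,(Y_n-\hat Y_n)_+\le2\,\mathrm{KL}(\pi_n\|\varphi)
+\log\Bigl(1+\iint e^{n(\bar v-\hat v)/\kappa}\,d\varphi\,d\varphi\Bigr).
\]
Here $\mathrm{KL}(\pi_n\|\varphi)=F_n-n\EE_w[K_n]$. Jensen's inequality gives
$\EE[F_n]\le n\ep$, and Lemma \ref{L2} gives
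$\EE[\EE_w[K_n]]=-\EE[\Lambda_n'(1)]=O(\ep)$. Hence the right-hand side has mean at most
$Cn\ep$, and $\EE[(Y_n-\hat Y_n)_+]\le C\kappa\ep$. By eq.~(\ref{eq:meanY}), the negative
part satisfies the same bound. (Q.E.D.)
\vskip3mm
We now separate the size of the fluctuation from the size of the mean, by defining
\[
\Phi(n,s,t)=-\log\int\exp\Bigl(-s\sum_{i=1}^nh(X_i,w)-tK(w)\Bigr)\varphi(dw).
\]
Then $F_n=\Phi(n,1,n)$. For real $j$, put
\[
\Psi_n(j)=\Phi\Bigl(n,\,1+\frac{j}{2n},\,n+j\Bigr)
=F_n-\log\EE_w\Bigl[\exp\Bigl(-\frac j2\,(K(w)+K_n(w))\Bigr)\Bigr].
\]
This is a concave function of $j$ which involves only $X^n$. The next lemma shows that it
reproduces the free energy of $n+j$ samples.

\begin{Lemma}\label{L4}
For integers $j$ with $|j|\le n/2$,
\[
\Psi_n(j)=\EE[F_{n+j}]+O_1\Bigl(\sqrt{n\ep}+|j|\kappa\ep+\frac{j^2\ep}{n}\Bigr).
\]
\end{Lemma}
\noindent(Proof) Fix $t=n+j$ and let $1/2\le s\le2$. Put $\phi(m,s)=\EE[\Phi(m,s,t)]$.
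Let $\pi_{m,s}$ be the probability measure proportional to the integrand of $\Phi(m,s,t)$,
and let $\Lambda$ be the function in Lemma \ref{L2} for $\pi_{m,s}$ and $u=h(X_{m+1},w)$.
Since $h$ is centered, $\EE[\Lambda'(0)]=0$. Put $y(m,s)=\EE[\Lambda''(0)]$, which lies in
$[0,C\ep]$. By Taylor expansion and exchangeability,
\begin{align}
\phi(m+1,s)-\phi(m,s)&=-\EE[\Lambda(s)]=-\tfrac12s^2y(m,s)+O(\kappa\ep),\label{eq:d1}\\
\frac{\partial_s\phi(m+1,s)}{m+1}&=-\EE[\Lambda'(s)]=-s\,y(m,s)+O(\kappa\ep).\label{eq:d2}
\end{align}
The number $y(m,s)$ is the mean of an average over $\pi_{m,s}\otimes\pi_{m,s}$ of a fixed
function bounded by $C\ep$. Applying Lemma \ref{L2} to each sample in turn, we obtain
\[
|\partial_sy(m,s)|\le C\ep\sum_{i=1}^m\EE\int|h(X_i,w)|\,d\pi_{m,s}\le Cm\kappa\ep .
\]
Let $s_m=\sqrt{t/m}$ for $m$ between $n$ and $n+j$. Then $s_m-s_{m+1}=O(1/m)$ and
$(m+1)(s_m^2-s_{m+1}^2)=s_m^2$. Integration of eq.~(\ref{eq:d2}) gives
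\[
\phi(m+1,s_{m+1})-\phi(m+1,s_m)=\tfrac12s_m^2\,y(m,s_m)+O(\kappa\ep).
\]
The main term cancels that of eq.~(\ref{eq:d1}). Hence
$\phi(m+1,s_{m+1})-\phi(m,s_m)=O(\kappa\ep)$, and summation over $m$ yields
\[
\phi(n,s_n)=\EE[F_{n+j}]+O(|j|\kappa\ep).
\]
Since $s_n=1+j/(2n)+O(j^2/n^2)$ and $|\partial_s\phi(n,s)|\le Cn\ep$, we have
$\EE[\Psi_n(j)]=\phi(n,s_n)+O(j^2\ep/n)$.

Lastly, the Efron--Stein inequality \cite{BLM} states that the variance of a function $Z$
of independent variables is at most $\sum_i\EE[(Z-Z_i)^2]$, for any $Z_i$ which does not
depend on the $i$th variable. Removing one sample changes $\Phi(n,s,t)$ by a variable of
the form $\Lambda(s)$, and $\Lambda(s)^2\le4\sup\langle u^2\rangle_\alpha$. Thus the
variance of $\Psi_n(j)$ is at most $Cn\ep$. (Q.E.D.)
\vskip3mm
We now allow an arbitrary prior. For an integer $1\le k\le N/2$, put
\[
\bar g(n)=\frac1k\sum_{j=1}^kg(n-j),\qquad
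\eta_k=\ep\Bigl(\frac kN+\frac{N}{k\sqrt{N\ep}}+\kappa\Bigr)+\rho^{a/4}.
\]

\begin{Theorem}\label{T4}
Assume (A).\\
(1) For every $N<n\le2N$,
\[
\EE|B_g(n)+C_v(n)-2\bar g(n)|\le2\{\bar g(n)-\bar g(n+k)\}+C\eta_k ,
\]
and the average $\Av$ of the right-hand side is at most $C\eta_k$.\\
(2) The sum of the generalization error and the cross-validation error satisfies
\begin{equation}\label{eq:T4}
\Av\bigl[\EE|B_g(n)+C_v(n)-2g(n)|\bigr]
\le C\ep\bigl((N\ep)^{-1/4}+\kappa\bigr)+C\rho^{a/4}.
\end{equation}
\end{Theorem}
\noindent(Proof) We first reduce the problem to $\varphi(W_*)=1$. Let $p_m^\circ$ be the
predictive density for the prior conditioned on $W_*$. Then
$\int|p_m^*-p_m^\circ|dx\le2\pi_m(W\setminus W_*)$. Where both densities exceed $e^{-T}q$,
we have $|\log(p_m^*/p_m^\circ)|\le e^T|p_m^*-p_m^\circ|/q$. On the complement we use
Lemma \ref{L1} (1) and the Cauchy--Schwarz inequality. For $N/2\le m\le3N$ and
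$e^T=\rho^{-1/2}$, it follows that
\begin{equation}\label{eq:loc}
\EE\Bigl|\log\frac{p_m^*(X)}{p_m^\circ(X)}\Bigr|\le2e^T\rho+Ce^{-aT/2}\le C\rho^{a/4}.
\end{equation}
Hence conditioning the prior changes $B_g$, $C_v$, $g$, and $\bar g$ by $O_1(\rho^{a/4})$.

Assume now $\varphi(W_*)=1$, and put $S_n=\Psi_n'(0)=\frac12\EE_w[K+K_n]$. By concavity,
\[
\frac{\Psi_n(k)-\Psi_n(0)}{k}\le S_n\le\frac{\Psi_n(0)-\Psi_n(-k)}{k}.
\]
By Lemma \ref{L4}, the lower bound is $\bar g(n+k)+O_1(\eta_k)$ and the upper bound is
$\bar g(n)+O_1(\eta_k)$. The distance from $S_n$ to the upper bound is at most the
difference of the two bounds, so that
\[
\EE|S_n-\bar g(n)|\le\bar g(n)-\bar g(n+k)+C\eta_k .
\]
With Lemma \ref{L3}, this is the inequality in (1). The sum of $\bar g(n)-\bar g(n+k)$ over
$N<n\le2N$ telescopes to $2k$ terms of size $O(\ep)$, which completes the proof of (1).

Since $\EE[B_g(n)+C_v(n)]=g(n)+g(n-1)=2g(n)+O(\kappa\ep)$, part (1) also gives
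$\Av[|g(n)-\bar g(n)|]\le C\eta_k$. The choice $k=\lceil N(N\ep)^{-1/4}/4\rceil$
proves (2). (Q.E.D.)
\vskip3mm
Up to the remainder in eq.~(\ref{eq:T4}), the theorem says that
\[
C_v(n)-B_g(n)=-2\,\{B_g(n)-g(n)\}.
\]
Suppose that this remainder is $o(\ep)$. Then, on average over $n$, cross-validation has
error $o(\ep)$ if and only if the generalization error has fluctuation $o(\ep)$.
If the free energy obeys a power law, no average over $n$ is needed.

\begin{Corollary}\label{C1}
Fix a model, a prior, and a true distribution satisfying (A). Suppose that $\EE[F_n]$ is
positive and regularly varying with index $0<\gamma<1$. Suppose also that the parameters
can be chosen for each large $N$ so that $\ep$ is a fixed multiple of $\EE[F_N]/N$,
$\kappa\to0$, and $\rho^{a/4}=o(\ep)$. Then, as $n\to\infty$,
\[
g(n)\sim\gamma\,\frac{\EE[F_n]}{n},\qquad\frac{B_g(n)+C_v(n)}{g(n)}\to2\quad\mbox{in }L^1 .
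\]
\end{Corollary}
\noindent(Proof) Use Theorem \ref{T4} (1) with $N=n-1$ and $k=\lfloor\tau N\rfloor$.
Divided by $\EE[F_n]/n$, the numbers $\bar g(n)$ and $\bar g(n+k)$ converge to
$(1-(1-\tau)^\gamma)/\tau$ and $((1+\tau)^\gamma-1)/\tau$, and $\eta_k$ is $O(\tau)+o(1)$.
Letting $\tau\to0$, we obtain $n(B_g(n)+C_v(n))/\EE[F_n]\to2\gamma$ in $L^1$.
Take the mean, and note that $g(n)-g(n-1)=o(\ep)$ by Lemma \ref{L3} and
eq.~(\ref{eq:loc}). (Q.E.D.)
\vskip3mm
The theorem also shows how to correct cross-validation. Let $C_{v,j}(n)$ be the
leave-$j$-out error. It is the average of $\log\{p_0(X_i)/p_S^*(X_i)\}$ over all
$S\subset\{1,\dots,n\}$ of size $n-j$ and all $i\notin S$, where $p_S^*$ is made from the
samples in $S$. We define the {\it reflected cross-validation error} by
\[
R_v(n)=\frac2k\sum_{j=1}^kC_{v,j}(n)-C_v(n).
\]
Its dependence on $p_0$ is the same additive term as that of $C_v(n)$. Hence the
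corresponding loss is computed from the training samples alone.

\begin{Corollary}\label{C2}
Under (A), $\Av[\EE|R_v(n)-B_g(n)|]\le C\eta_k$.
\end{Corollary}
\noindent(Proof) By eq.~(\ref{eq:loc}), we may assume $\varphi(W_*)=1$. Apply the chain
rule to the samples in a uniformly random order, as in \cite{FH}. It shows that
$\sum_{j\le k}C_{v,j}(n)$ equals $F_n$ minus the average free energy of the subsamples of
size $n-k$. By Lemma \ref{L4} with $j=0$, this is $k\bar g(n)+O_1(\sqrt{N\ep})$.
The claim follows from Theorem \ref{T4} (1). (Q.E.D.)

\subsection{Failure of Cross-validation}

We show that fluctuations of leading order do occur. Let the input $z$ be uniform on
$\{\pm1\}^d$, and let $y\in\{\pm1\}$. Consider the selection of one variable,
\begin{equation}\label{eq:model}
p(y|z,j)=\frac{1+\theta yz_j}{2}\qquad(j=1,\dots,d),
\end{equation}
with the uniform prior and $0<\theta\le1/10$. Condition (B) holds if the true distribution
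belongs to this model, or if $y$ is a fair coin independent of $z$.

\begin{Theorem}\label{T5}
Let $y$ be a fair coin independent of $z$, and let $p_0=q$. Let $\theta=\theta_N$ satisfy
$N\theta^2\to\infty$, and let $d=\lceil\exp(0.4N\theta^2)\rceil$. For all large $N$ and
all $N<n\le2N$,
\[
\PP\bigl(B_g(n)\ge0.4\,\theta^2\ \mbox{ and }\ C_v(n)\le-0.05\,\theta^2\bigr)\ge c .
\]
\end{Theorem}
\noindent(Proof) The variables $T_j=\sum_iy_iz_{ij}$ are independent copies of a sum $T$
of $n$ random signs, and $\pi_n(j)\propto e^{\mu T_j}$ with $\mu=\mathrm{artanh}\,\theta$.
Let $u$ be the least possible value of $T$ such that $d\,\PP(T\ge u)\le1$.
For $t$ of order $n\theta$, the binomial tail estimate gives
$-\log\PP(T\ge t)\sim nH(t/n)$, where $H(x)=\int_0^x\mathrm{artanh}\,s\,ds$.
Since $x^2/2\le H(x)\le0.501x^2$ for $0\le x\le1/10$, we have
$0.6n\theta\le u\le0.9n\theta+2$ for large $N$.

Put $P(t)=\PP(T=t)$. From $P(t+2)/P(t)=(n-t)/(n+t+2)$, the function $P(t)e^{0.96\mu t}$ is
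increasing on the possible values $t\le0.95n\theta$. For each fixed $A$ and large $N$, this
range contains $u+(A+1)/\mu$. We draw two consequences. First,
$1\ge d\,\PP(u\le T\le u+1/\mu)\ge c\,dP(u)/\mu$, and therefore
\[
d\,\EE[e^{\mu(T-u)}1\{T<u\}]\le dP(u)\sum_{l\ge1}e^{-0.08\mu l}\le C .
\]
Second, $\PP(u-2\le T<u+A/\mu)$ is at most a constant depending on $A$ times
$\PP(T\ge u+A/\mu)$. Since $d\,\PP(T\ge u-2)>1$, it follows that
$d\,\PP(T\ge u+A/\mu)\ge c_A>0$.

Let $E_J$ be the event that $T_J\ge u+A/\mu$, that $|T_j|<u$ for all $j\ne J$, and that
$\sum_{j\ne J}e^{\mu(T_j-u)}\le C'$. The second condition has probability at least
$(1-2/d)^{d-1}$, which tends to $e^{-2}$. By Markov's inequality, there is an absolute
constant $C'$ for which the last two conditions have probability at least $0.1$.
They are independent of $T_J$. The events $E_J$ are disjoint, so their union has
probability at least $0.1c_A$.

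On $E_J$, we have $\pi_n(J)\ge1-\tau$ with $\tau=C'e^{-A}$. Hence
$m_i=\sum_j\pi_n(j)y_iz_{ij}$ satisfies $|m_i|\ge1-2\tau$ and $\sum_im_i\ge(1-2\tau)u$.
By eq.~(\ref{eq:Cv}),
\[
C_v(n)=\frac1n\sum_{i=1}^n\log\frac{1-\theta m_i}{1-\theta^2}.
\]
As a function of $m_i$, the summand has second derivative $O(\theta^2)$, and it agrees with
$-\frac12\log(1-\theta^2)-\mu m_i$ at $m_i=\pm1$. Thus
$C_v(n)\le(0.503-0.6+C\tau)\theta^2$. On the other hand,
\[
B_g(n)=-\frac12\,\EE_z\Bigl[\log\Bigl(1-\theta^2\bigl({\textstyle\sum_j}\pi_n(j)z_j\bigr)^2\Bigr)\Bigr]
\ge\frac{\theta^2}{2}(1-2\tau)^2 .
\]
A sufficiently large absolute constant $A$ completes the proof. (Q.E.D.)
\vskip3mm\noindent
{\bf Remark.} On this event, cross-validation reports that the model predicts better than
the true distribution. The margin is at least $c\sqrt{N\theta^2}$ times the usual standard
error, and for fixed $\theta$ it does not vanish. For $\theta\to0$, Theorem \ref{T4} applies
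with $\ep\asymp\theta^2$, $\kappa\asymp\theta$, and $\rho=0$. Then $R_v(n)$, with a suitable
$k$, has error $o(\theta^2)$ for most $n$, whereas $C_v(n)$ does not. The example becomes
realizable if the true distribution is added to the model with a sufficiently small prior mass.

\section{Discussion}

\subsection{Optimality of the Rates}

First, the bound $M(n)\le C/\sqrt n$ in Theorem \ref{T3} cannot be improved.
Take the model (\ref{eq:model}) with $\theta=1/10$ and a uniformly distributed true index
$J$. Put $L_j=\prod_i(1+\theta y_iz_{ij})$, $I=\EE[\log(1+\theta yz_J)]>0$, and
$n_0=(\log d)/I$. Then $\log L_J$ has mean $nI$ and variance $O(n)$.
Let $A$ be a large constant, and let $d\to\infty$.

For $n=\lceil n_0+A\sqrt{n_0}\rceil$, we have $\EE[\sum_{j\ne J}L_j]\le d$. Hence $\pi_n(J)$
is close to one with high probability, and $g(n)\le I/3$.
For $n=\lfloor n_0-A\sqrt{n_0}\rfloor$, let $\EE_0$ be the mean under independent labels.
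For any $\tau>0$,
\[
\EE[\pi_n(J)1\{L_J\le\tau d\}]=\frac1d\sum_j\EE_0[L_j\pi_n(j)1\{L_j\le\tau d\}]\le\tau ,
\]
and $\PP(L_J>\tau d)$ is small. Since $B_g(n)\ge I-\theta^2\pi_n(J)$, we obtain
$g(n)\ge2I/3$. Therefore $g(n-2)-g(n-1)\ge c/\sqrt n$ for some $n\sim n_0$, and
$M(n)\ge c/\sqrt n$ by eq.~(\ref{eq:T3}).

Second, the exponent $1/4$ in eq.~(\ref{eq:T4}) cannot be improved. For a large integer
$l$, let $N=l^8$, and let $p_0=q$ be the standard normal density with coordinates indexed
by $j=l,\dots,4l$. Let $p(x|j)$ be its shift in the $j$th coordinate such that
$K(j)=j/l^5$, and let $\varphi(j)\propto\exp(-l^2(4l-j)^2/2)$. We can take
$\ep\asymp l^{-4}$, $\kappa\asymp l^{-2}$, and $\rho=0$, so that the right-hand side of
eq.~(\ref{eq:T4}) is $O(l^{-5})$. For $N<n\le2N$,
\[
\pi_n(j)\propto\exp\bigl(l^2\{\sigma_j\xi_j-(j-j_n)^2/2\}\bigr),\qquad j_n=l(4-n/N),
\]
where the $\xi_j$ are independent standard normal variables and
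$\sigma_j^2=2nj/(Nl)\in[2,16]$. Let $j$ be either $\lfloor j_n\rfloor$ or
$\lfloor j_n\rfloor+1$. With probability at least $c$, its term in braces exceeds all the
others by one, $|\xi_j|\le C$, and $|f(X_i,j')|\le1$ for all $i,j'$. On this event
$\pi_n(j)\ge1-3le^{-l^2}$, and
\[
B_g(n)+C_v(n)=K(j)+K_n(j)+o(1/N)=2j/l^5+O(l^{-6}).
\]
Thus the mean distance of $B_g(n)+C_v(n)$ from any constant is at least $c\,l^{-5}$.

\subsection{From Fixed to Arbitrary Dimension}

Equation (\ref{eq:W}) and Theorem \ref{T4} are complementary. For a fixed analytic model,
the former has a smaller remainder and identifies the constant as a birational invariant.
The latter is informative when the effective dimension is large. It explains the opposite
movement of the two errors without any geometry: their mean is the slope of a concave
function which is close to the average free energy.

Theorems \ref{T1}--\ref{T3} also cover the case in which one sample has an effect of order
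one on its own prediction, as when the dimension is proportional to $n$.
Theorem \ref{T4} does not, because it needs a small $\kappa$. In that case we have not
proved the converse of Theorem \ref{T2} (2), nor a correction like Corollary \ref{C2}.

If $\varphi(W_*)=1$, Theorem \ref{T4} and Corollary \ref{C2} hold with WAIC in place of the
leave-one-out error. Indeed, with the same centering, WAIC is
$\frac1n\sum_i\{\Lambda_i(1)-\Lambda_i(2)\}+\hat Y_n$. By Lemma \ref{L2}, it has the
expansion (\ref{eq:e2}). This step is the cumulant argument of \cite{W2010}.

\subsection{Standard Error of Cross-validation}

The usual standard error treats the terms of eq.~(\ref{eq:Cv}) as independent, and it is
known to be too small in some cases \cite{Sivula,Bates}. It corresponds to the first term
of eq.~(\ref{eq:T1}). The second term can be assessed from a single posterior distribution.
With $p_i=p(X_i|w)$, the variables
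\[
\log\frac{\EE_w[1/(p_ip_j)]}{\EE_w[1/p_i]\,\EE_w[1/p_j]}\qquad(i\ne j)
\]
have the same distribution as $\delta_n$. Their mean square is an unbiased estimator of
$\EE[\delta_n^2]$. This quantity bounds the omitted term, and under (B) it has the same
order by eq.~(\ref{eq:low}).

\subsection{Relation to Earlier Methods}

Upper bounds of the form of eq.~(\ref{eq:T1}) go back to Rogers and Wagner \cite{RW}.
The identity itself is an analogue of the second order Stein formula for Gaussian data
\cite{BZ}. The telescoping of mutual information in Theorem \ref{T3} is the idea of the
pinning lemma \cite{Montanari,CKPZ}, and second differences of information in the sample
size were used in \cite{RP}. The insertion of an artificial sample comes from the study of
additional observations and of sample amplification \cite{Mammen,AGSV}.

In Theorem \ref{T4}, the passage from concentration of a free energy to concentration of its
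slope is the argument behind the Ghirlanda--Guerra identities \cite{GG,Panchenko}.
Lemma \ref{L4} is in the spirit of universality for spin glasses \cite{CH}, and the model of
Theorem \ref{T5} is a random energy model \cite{Derrida}. Concentration theorems for
posterior distributions usually perturb the model \cite{BP}. Here the sample size plays
that role, so that the results concern the posterior which is actually used.

\section{Conclusion}

We have determined when Bayes cross-validation is consistent, without any condition on the
dimension or the shape of the posterior. It is consistent exactly when the generalization
error is stable under one more sample, and this always holds for a correct prior.
For contracting posteriors of large effective dimension, the cross-validation error and
the generalization error lie symmetrically about the learning curve for most sample sizes.
Cross-validation can therefore fail at leading order, and reflecting it about the
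learning curve removes the failure.

\end{document}
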